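\documentclass{amsart}

\usepackage{amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Law of Maturity by Backward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \textit{gambler's belief} and the \textit{belief in maturity} are two ways of saying that an outcome that has been rare is now due. Bonassi, Stern, Wechsler and Peixoto studied them for finitely exchangeable $0$-$1$ sequences. They characterized the symmetric priors that lead to the first belief and gave a sufficient condition for the second. We give short proofs of both theorems from one fact: each prediction is an average of the two predictions that can follow it. The conditions on the prior are statements about the prediction of the last trial, and averaging carries these statements back to every earlier trial. No binomial sum or posterior distribution is computed.
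\end{abstract}

\maketitle

\section{Introduction}

A person who follows the \textit{law of maturity} expects an outcome that has fallen behind to catch up. For trials $X_{1},X_{2},\ldots$ with values in $\{0,1\}$, this expectation has been made precise in two ways.

\begin{definition}[gambler's belief]
  \label{def:gambler}
  After any sample, the outcome seen fewer times is strictly more probable on the next trial, and outcomes seen equally often are equally probable. In the \textit{reverse gambler's belief}, ``fewer'' is replaced by ``more''.
\end{definition}

\begin{definition}[belief in maturity]
  \label{def:maturity}
  The probability $P(X_{n+1}=1|X_{1}=\cdots=X_{n}=0)$ is strictly increasing in $n$. In the \textit{belief in reverse maturity}, it is strictly decreasing.
\end{definition}

Infinite exchangeability leaves no room for the gambler's belief \citep{oneill2005} or for the belief in maturity \citep{rodrigues1993}. Finite exchangeability does, as shown by \citet{bonassi2014} [hereafter, BSWP]. Their main theorem states that, under a symmetric prior for the total number of $1$'s, the gambler's belief is equivalent to this prior being \textit{tighter than the Binomial}. Their second theorem derives the belief in maturity from a second-order version of tightness.

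The proof of the main theorem in BSWP, which is the only one known to us, takes three lemmas. The first treats streaks of $0$'s: it writes the prediction as a ratio of binomial sums, splits the sums and pairs their terms. The second reduces a general sample to a streak, by showing that tightness passes to the posterior after a balanced block of trials. The third gives the converse. The second theorem is approached through another comparison of binomial sums.

This note replaces these computations with an induction that starts at the last trial. Its one tool is the standard fact that predictions under exchangeability form a martingale \citep[see, e.g.,][]{berti2004}. This fact is reproved below, and no outside result is used. Section \ref{model} fixes the notation, Section \ref{results} states the results, and Section \ref{discussion} relates the argument to earlier work. The proofs follow the references.

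\section{Finitely exchangeable models}
\label{model}

Throughout, $\texttt{X}_{N}=(X_{1},\ldots,X_{N}) \in \{0,1\}^{N}$ is exchangeable: permuting its coordinates does not change its distribution. Let $\gamma=X_{1}+\cdots+X_{N}$. A sample of size $n$ is a value $\texttt{x}_{n}$ of $(X_{1},\ldots,X_{n})$. All samples with $a$ ones and $b$ zeros have the same probability, which we denote by $p(a,b)$. In particular,
\begin{align}
  \label{eqn:prior}
  p(i,N-i) = P(\gamma=i)\Big/\binom{N}{i},
\end{align}
so the prior for $\gamma$ determines the model. The prior is \textit{symmetric} if $\gamma$ and $N-\gamma$ have the same distribution.

\begin{definition}[prediction]
  \label{def:prediction}
  Let $a+b=n<N$. The pair $(a,b)$ is \textit{possible} if $p(a,b)>0$. In this case, the \textit{prediction} after a sample $\texttt{x}_{n}$ with $a$ ones and $b$ zeros is
  \[ q(a,b) = P(X_{n+1}=1|\texttt{x}_{n}) = \frac{p(a+1,b)}{p(a,b)}. \]
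\end{definition}

Definitions \ref{def:gambler} and \ref{def:maturity} refer to samples of positive probability and of size less than $N$. The prior may vanish at some points, and $c/0$ is read as $\infty$ when $c>0$.

\section{Results}
\label{results}

\subsection{The Triangle of Predictions}

Arrange the predictions in a triangle, with one row for each sample size, as in Figure \ref{fig:triangle}. The following proposition reads the bottom row from the prior and obtains every other row from the one below it.

\begin{proposition}
  \label{proposition:triangle}
  For $1 \leq i \leq N$, the odds of a $1$ on the last trial are
  \begin{align}
    \label{eqn:last}
    \frac{q(i-1,N-i)}{1-q(i-1,N-i)} = \frac{i}{N-i+1}\cdot\frac{P(\gamma=i)}{P(\gamma=i-1)},
  \end{align}
  where the last fraction is $0/0$ exactly when $(i-1,N-i)$ is not possible. If $(a,b)$ is possible and $a+b \leq N-2$, then
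  \begin{align}
    \label{eqn:average}
    q(a,b) = w\,q(a+1,b) + (1-w)\,q(a,b+1), \qquad \text{where } w=q(a,b).
  \end{align}
  A pair on the right has weight zero exactly when it is not possible, and its term is then omitted.
\end{proposition}

\begin{figure}[ht]
  \centering
  \[
  \renewcommand{\arraystretch}{1.3}
  \begin{array}{l@{\qquad}ccccccc}
    n=0 &     &     &     & 1/2 &     &     &     \\
    n=1 &     &     & 4/7 &     & 3/7 &     &     \\
    n=2 &     & 2/3 &     & 1/2 &     & 1/3 &     \\
    n=3 & 4/5 &     & 3/5 &     & 2/5 &     & 1/5
  \end{array}
  \]
  \caption{Predictions for $N=4$ and $P(\gamma=i) \propto \binom{4}{i}^{2}$. The number of observed $1$'s grows from left to right. Each entry above the bottom row is a weighted average of the two below it.}
  \label{fig:triangle}
\end{figure}

\subsection{(Reverse) Gambler's Belief}

The first condition in BSWP compares the successive ratios of the prior with those of the Binomial.

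\begin{definition}
  \label{def:tighter}
  A symmetric $\gamma$ is \textit{tighter than the Binomial$(N,1/2)$} if
  \[ \frac{P(\gamma=i)}{P(\gamma=i-1)} > \frac{N-i+1}{i} \]
  for every $1 \leq i \leq \lfloor N/2 \rfloor$ at which the left side is not $0/0$. It is \textit{looser than the Binomial$(N,1/2)$} if the same holds with $<$.
\end{definition}

BSWP do not mention the ratio $0/0$. Skipping it allows the theorem to cover their example of a prior concentrated at $N/2$. A remark after the proof shows that the theorem also holds if undefined ratios and undefined predictions are forbidden.

\begin{theorem}[gambler's belief; BSWP, Theorem 1]
  \label{theorem:gambler}
  Let $\gamma$ be symmetric. Then the gambler's belief is equivalent to $\gamma$ being tighter than the Binomial$(N,1/2)$, and the reverse gambler's belief is equivalent to $\gamma$ being looser than the Binomial$(N,1/2)$.
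\end{theorem}

The proof can be seen in Figure \ref{fig:triangle}. Symmetry puts $1/2$ on the central column. Tightness says that the bottom row exceeds $1/2$ to the left of this column. By averaging, so does every other row.

\subsection{(Reverse) Belief in Maturity}

The second condition in BSWP does not require symmetry.

\begin{definition}
  \label{def:second}
  The variable $\gamma$ is \textit{2nd-order tighter than the Binomial} if, for every $1 \leq i \leq N-1$,
  \[ \frac{P(\gamma=i)^{2}}{P(\gamma=i+1)P(\gamma=i-1)} > \frac{(i+1)(N-i+1)}{i(N-i)}. \]
  In particular, the left side is never $0/0$. It is \textit{2nd-order looser than the Binomial} if the same holds with $<$.
\end{definition}

This condition says that the bottom row of the triangle is strictly monotone. Each row then interlaces the one below it. The argument yields Theorem 2 of BSWP as part of an equivalence.

\begin{theorem}[belief in maturity]
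  \label{theorem:maturity}
  The variable $\gamma$ is 2nd-order tighter than the Binomial iff all pairs with $a+b<N$ are possible and
  \begin{align}
    \label{eqn:interlace}
    q(a+1,b) < q(a,b) < q(a,b+1) \qquad \text{whenever } a+b \leq N-2.
  \end{align}
  The same is true for 2nd-order looser, with both inequalities between predictions reversed. In particular, if $\gamma$ is 2nd-order tighter (looser) than the Binomial, the belief in (reverse) maturity holds.
\end{theorem}

\section{Discussion}
\label{discussion}

The proofs explain why the Binomial is the point of comparison. It makes the last prediction constant, and Equation \ref{eqn:last} turns any departure from the Binomial into a statement about that prediction. Tightness is thus the gambler's belief restricted to the last trial, and necessity and sufficiency come from the same argument.

Both identities in Proposition \ref{proposition:triangle} have counterparts in BSWP. Equation \ref{eqn:last} is the computation in their Lemma 3, where it serves only for the converse. The case $a=0$ of Equation \ref{eqn:average} appears, written with binomial sums, in the proof of their Theorem 2. That proof goes on to compare two ratios of sums term by term, which calls for further justification because the two sets of weights differ. Using Equation \ref{eqn:average} on the whole triangle removes the need for this comparison and for their Lemmas 1 and 2.

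The two inductions also have classical relatives. Since $p(a,b)=p(a+1,b)+p(a,b+1)$, discarding a trial adds neighboring terms of a sequence. Convolution is known to preserve symmetric unimodality and log-concavity \citep{stanley1989}, and these are the non-strict forms of the two kinds of tightness, stated for the sequence $p(i,N-i)$. The non-strict form of 2nd-order tightness is also called ultra-log-concavity. \citet[Theorem 2.7]{pemantle2000} shows that, for exchangeable $0$-$1$ variables, it is equivalent to several notions of negative dependence, which include Equation \ref{eqn:interlace} with weak inequalities. The weak reversed inequalities belong to the theory of multivariate total positivity \citep{karlin1980}. The contribution of this note is the direct argument, which treats strict inequalities, reverse beliefs and priors with zeros together.

\section*{Proofs}

\begin{proof}[Proposition \ref{proposition:triangle}]
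  A sample with $i-1$ ones and $N-i$ zeros has two completions, with probabilities $p(i,N-i)$ and $p(i-1,N-i+1)$. It has probability zero iff both vanish. Otherwise their ratio is the odds of a $1$, and Equation \ref{eqn:prior} gives Equation \ref{eqn:last}.

  By exchangeability, $P(X_{n+1}=1|\texttt{x}_{n}) = P(X_{n+2}=1|\texttt{x}_{n})$. Conditioning the right side on $X_{n+1}$ gives Equation \ref{eqn:average}. The weights are the conditional probabilities of reaching $(a+1,b)$ and $(a,b+1)$.
\end{proof}

\begin{proof}[Theorem \ref{theorem:gambler}]
  Since $\gamma$ is symmetric, interchanging $0$ and $1$ does not change the distribution of $\texttt{X}_{N}$. Hence $q(b,a)=1-q(a,b)$ and $q(a,a)=1/2$ for possible pairs. The gambler's belief therefore amounts to the statements
  \[ G_{n}: \qquad q(a,b)>1/2 \ \text{ for every possible } (a,b) \text{ with } a<b \text{ and } a+b=n, \]
  for all $n<N$. Since $i-1<N-i$ iff $i \leq \lfloor N/2 \rfloor$, Equation \ref{eqn:last} shows that $G_{N-1}$ holds iff $\gamma$ is tighter than the Binomial$(N,1/2)$. It remains to show that $G_{n+1}$ implies $G_{n}$.

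  Assume $G_{n+1}$ and take $(a,b)$ as in $G_{n}$. As $a+1 \leq b$, the terms present in Equation \ref{eqn:average} satisfy
  \[ q(a+1,b) \geq 1/2 \qquad \text{and} \qquad q(a,b+1) > 1/2. \]
  Thus their average $q(a,b)$ is at least $1/2$. It cannot equal $1/2$, because the second term would then have weight $1/2$ and raise the average above $1/2$. This proves $G_{n}$.

  Reversing every comparison with $1/2$ proves the statement about the reverse gambler's belief.
\end{proof}

\noindent\textit{Remark.} One might require that no ratio in Definition \ref{def:tighter} be $0/0$ and that, in Definition \ref{def:gambler}, every sample with unequal counts have positive probability. By Proposition \ref{proposition:triangle} and symmetry, the first requirement is the second one for samples of size $N-1$. This implies it for shorter samples, which can be extended by repeating their more frequent outcome. The same condition is thus added to both sides of each equivalence, and Theorem \ref{theorem:gambler} still holds.

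\begin{proof}[Theorem \ref{theorem:maturity}]
  No ratio in Definition \ref{def:second} is $0/0$ iff the prior has no two consecutive zeros. This means that all samples of size $N-1$, and hence all shorter ones, have positive probability. Both sides of the equivalence require this, so assume it. Both weights in Equation \ref{eqn:average} are then positive, and Equation \ref{eqn:interlace} at $(a,b)$ is equivalent to
  \begin{align}
    \label{eqn:monotone}
    q(a+1,b) < q(a,b+1).
  \end{align}

  For $a+b=N-2$, the inequalities in Equation \ref{eqn:monotone} say that the odds in Equation \ref{eqn:last} strictly decrease with $i$. After cross-multiplying, this is the definition of 2nd-order tighter. If $a+b<N-2$ and Equation \ref{eqn:interlace} holds at $(a+1,b)$ and at $(a,b+1)$, then
  \[ q(a+1,b) < q(a+1,b+1) < q(a,b+1), \]
  which gives Equation \ref{eqn:monotone} at $(a,b)$. The equivalence follows by backward induction on $a+b$.

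  With $a=0$, Equation \ref{eqn:interlace} gives $q(0,n)<q(0,n+1)$ for $0 \leq n \leq N-2$, which is the belief in maturity. Reversing every comparison between predictions proves the statements for 2nd-order looser.
\end{proof}

\end{document}
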